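# Sequential Shortest Path Interdiction on Random Networks

Claude

*Autonomous unpublished manuscript*

We consider an interdictor who repeatedly blocks $k$ arcs of an unknown network and can block only arcs that an evader has already used. On worst-case networks, learning can take a number of periods proportional to the number of arcs. We ask what learning costs on a random network. Our setting is a dense Erdős–Rényi network with independent costs of positive density at zero, and a budget $k\to\infty$ that is at most a small power of the number of nodes. We show that the optimal time-stability is $(3/2+o(1))k$, while the semi-oracle needs between $k/2$ and $k$ periods, according to an arcsine law. We also determine the optimal regret to second order. In natural units it is asymptotic to $k^2/4$, and it exceeds the regret of the semi-oracle by a term of order $k^{3/2}$. Finally, tie-breaking has a polynomial effect on greedy policies: one stabilizes in $O(k\log k)$ periods, and another needs $\Omega(k^2/\log k)$.

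*Key words:* network interdiction, $k$-most vital arcs, learning, random graphs, average-case analysis

## 1. Introduction

In shortest path interdiction, an interdictor removes $k$ arcs so as to lengthen an evader's best route between two given nodes. An optimal choice is a set of *$k$-most vital arcs*, and finding one is NP-hard (Ball et al. 1989). Borrero et al. (2016) introduced a repeated version in which the network is hidden and arcs are discovered by watching the evader. They measure a policy by its *regret* and by its *time-stability*, the period from which all its actions are optimal. Their *greedy* policies stabilize within $|A|$ periods, where $A$ is the arc set, and this order can be attained. They also propose a benchmark, the *semi-oracle*, which knows the network but may block only arcs that have been observed.

Borrero et al. (2019) extend the model to general interdiction problems and show that greedy policies are optimal in a weak, worst-case sense. Yang et al. (2021) study more limited feedback, and Ketkov and Prokopyev (2020) study strategic evaders.

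The experiments of Borrero et al. (2016) use random networks, and they look very different from the worst case. With about 780 arcs, $k=6$ and no initial information, a greedy policy stabilizes after roughly 10 to 13 periods on average, and the semi-oracle after about 5. This suggests a question that, to our knowledge, has not been studied. *What is the best possible performance on a random network, and how close to it are the semi-oracle bound and the greedy policies?*

The closest earlier work is probabilistic. Janson (1999) shows that two given nodes of a complete graph with uniform costs are at distance about $(\log n)/n$. Gerke et al. (2020) show that the $k$-th successive edge-disjoint shortest path costs about $(2k+\log n)/n$. We borrow two ideas from the latter paper. A cheap path consists of a first arc, a last arc and a middle part of nearly constant cost, and shallow trees at the two ends provide paths that survive adversarial deletions. Their estimates are of first order and involve no learning. Our question needs finer ones, because to first order all divisions of the budget between source and sink are equally good.

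Table 1 summarizes the answer. The semi-oracle bound is tight to first order for regret, but it underestimates time-stability by a random factor between $3/2$ and $3$. The lower bounds in the second row hold for every policy that stabilizes with probability tending to one. Such a policy may randomize, know the distribution of the network, and block any observed arcs.

**Table 1.** Performance on a random network. The variable $\alpha$ has the arcsine law on $[0,1]$.

| Interdictor | Time-stability | Regret |
|---|---|---|
| Semi-oracle | $k\max(\alpha,1-\alpha)$, asymptotically in law | $k^2/4+O_P(k^{3/2})$ |
| Best policy | $(3/2+o_P(1))k$ | that of the semi-oracle $+\,\Theta_P(k^{3/2})$ |
| A policy that stabilizes on every network | $O(k\log^2k)$ | $(1+o(1))k^2/4$ |
| Greedy policy $\gamma^+$ | $O(k\log k)$ | $O(k^2\log k)$ |
| Greedy policy $\gamma^-$ | $\Omega(k^2/\log k)$ | $\Omega(k^3/\log k)$ |

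Section 2 states the model, and Section 3 describes the $k$-most vital arcs of a random network. Section 4 analyzes the policies, Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** We write $\ell(P)$ for the cost of a path $P$ and $\Rightarrow$ for convergence in distribution. An event holds w.h.p. if its probability tends to one. The symbols $O_P$, $o_P$ and $\Theta_P$ denote orders in probability. All inequalities are asserted for sufficiently large $k$.

## 2. Problem Formulation

Let $G$ be a directed network on the nodes $1,\dots,n$. An *action* is a set $I$ of at most $k$ arcs. Its *response* is the shortest $1$–$n$ path that avoids $I$, and its *value* $z(I)$ is the cost of that path, or $\infty$ if there is none. An action is *optimal* if its value equals $z^*:=\max_I z(I)$.

Initially the interdictor knows no arcs. In period $t=0,1,2,\dots$ it plays an action $I_t$ consisting of *observed* arcs, that is, arcs of $P_0,\dots,P_{t-1}$. It then sees the response $P_t$ and the costs of its arcs. The regret and time-stability of a policy $\pi$ are
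$$R^\pi:=\sum_{t\ge0}\bigl(z^*-z(I_t)\bigr),\qquad \tau^\pi:=\inf\{t: z(I_s)=z^*\text{ for all }s\ge t\},$$
with the convention $\infty-\infty=0$. The semi-oracle values $R^{\rm so}$ and $\tau^{\rm so}$ are the minima of these quantities over all feasible sequences of actions on $G$.

A *greedy* policy always plays an action that is optimal for the network of observed arcs. Once the evader's cost equals the predicted value, it repeats that action forever. A greedy policy started from any set of known arcs stabilizes on every network (Borrero et al. 2016, Lemma 2).

We make two assumptions.

**A1.** Each ordered pair of distinct nodes is an arc independently with a fixed probability $p\in(0,1]$. Costs are independent, with a fixed continuous distribution function $F$ on $[0,\infty)$ such that $F(x)=\beta x+O(x^2)$ as $x\downarrow0$, for some $\beta>0$.

**A2.** As $n\to\infty$, the budget satisfies $k\to\infty$ and $k\le n^{1/100}$.

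Assumption A1 covers uniform costs on $[0,1]$ and exponential costs. Almost surely, distinct paths have distinct costs. **We multiply all costs by $np\beta$**, so that the cheapest arc leaving a node has cost of order one.

A policy is *reliable* if $\mathbb P(\tau^\pi<\infty)\to1$. A policy that is not reliable has infinite regret with probability that does not tend to zero.

The nodes $2,\dots,n-1$ are *inner*. A *source arc* leads from node $1$ to an inner node, and a *sink arc* leads from an inner node to node $n$. These arcs are *terminal*, and so is any action consisting of them. We identify each source arc with its *rank* by increasing cost, and likewise each sink arc. Let $X_i$ and $Y_j$ be the costs of source arc $i$ and sink arc $j$, with $X_0=Y_0=0$. Define
$$W_a:=X_a+Y_{k-a}\quad(0\le a\le k),\qquad M:=\max_aW_a=W_{a^*}.$$
With $\kappa:=\lfloor k/2\rfloor$, put
$$R_0:=\sum_{t=0}^{\kappa}(M-X_t-Y_t),\qquad \bar R:=R_0+\sum_{a=0}^k(M-W_a).$$
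We will show that $\bar R$ is the optimal regret up to $o_P(k^{3/2})$.

Let $B_1,B_2$ be independent standard Brownian motions. Let $\mathcal M$ be the maximum of $B_1(s)+B_2(1-s)$ over $[0,1]$, attained at $\alpha$. After subtracting its initial value, this process is a Brownian motion with variance parameter $2$. Hence $\mathbb E\mathcal M=2/\sqrt\pi$, and $\alpha$ is almost surely unique and has Lévy's arcsine law.

## 3. The $k$-Most Vital Arcs of a Random Network

Set
$$L:=\log n,\quad K:=2k,\quad \eta:=30\log k,\quad \rho:=\lceil4\eta\rceil,\quad \Delta:=\lceil\log^2k\rceil,\quad h:=\lceil k^{3/4}\rceil .$$
The *out-tree* has three levels. The first consists of the $K$ cheapest source arcs. Each later level consists of the $K$ cheapest arcs to inner nodes from each node reached by the previous level. The *in-tree* is built symmetrically, backwards from node $n$.

DEFINITION 1. The network is *typical* if it has the following properties.

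**P1.** All nodes of the two trees are distinct. At each non-leaf node, the costs $Z_1<\dots<Z_K$ of the chosen arcs, with $Z_0=0$, satisfy
$$0.9q-\eta\le Z_{r+q}-Z_r\le1.1q+\eta\qquad(0\le r<r+q\le K).$$
Moreover, $|X_i-i|$ and $|Y_i-i|$ are at most $\sqrt k\log k$ for $i\le K$.

**P2.** For $i,j\le K$, the shortest path $P_{ij}$ through source arc $i$ and sink arc $j$ satisfies $|\ell(P_{ij})-L-X_i-Y_j|\le\eta$. If $i\ne i'$ and $j\ne j'$, then $P_{ij}$ and $P_{i'j'}$ share no inner node.

**P3.** Each leaf of the out-tree is joined to each leaf of the in-tree by a path, called a *link*, that costs at most $L+\eta$ and avoids the non-leaf nodes of both trees. Two links with four distinct ends are node-disjoint.

**P4.** Every $1$–$n$ path of cost at most $L+1.2k$ has between $5$ and $10(L+k)$ arcs. Its first two arcs lie in the out-tree, its last two lie in the in-tree, and the others cost at least $L-\eta$ in total.

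**P5.** If $W_a\ge M-\Delta$, then $|a-a^*|\le h$.

**P6.** For every action $I$ and all sets $U,V$ of at least $n/k^3$ inner nodes each, some path on inner nodes leads from $U$ to $V$, avoids $I$, and costs at most $k^{2/3}$.

LEMMA 1. *The network is typical w.h.p. Moreover, in the uniform topology on $0\le s\le2$,*
$$k^{-1/2}\bigl(X_{\lfloor sk\rfloor}-sk,\;Y_{\lfloor sk\rfloor}-sk\bigr)\Rightarrow\bigl(B_1(s),B_2(s)\bigr).\tag{1}$$

*Proof.* See Appendix A. ∎

We often use two consequences of P1 for ranks up to $K$. Consecutive costs differ by $O(\eta)$, and costs within $2\eta$ of each other have ranks that differ by less than $\rho$.

LEMMA 2. *Let $G$ be typical.*

*(a) We have $z^*=L+M+O(\eta)\le L+1.2k$, and some optimal action is terminal.*

*(b) The response to a terminal action is some $P_{ij}$. For every unblocked source arc $i'$ we have $X_i\le X_{i'}+2\eta$ and $i<i'+\rho$. The same holds for sink arcs.*

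*(c) Every optimal terminal action contains the source arcs $1,\dots,a$ and the sink arcs $1,\dots,b$, for some $a,b$ with $a+b\ge k-O(\eta)$ and $|a-a^*|\le h$.*

*Proof.* The $k+1$ paths $P_{a+1,k-a+1}$, $0\le a\le k$, are arc-disjoint. Every action misses one of them, so $z^*\le L+M+O(\eta)\le L+1.2k$. Thus P4 applies to every response, and the response to a terminal action is the cheapest unblocked $P_{ij}$. Comparing it with $P_{i'j}$ gives (b), which is trivial for $i'>K$. Blocking the first $a^*$ source arcs and the first $k-a^*$ sink arcs gives $z^*\ge L+M-\eta$.

The bipartite graph of pairs $(i,j)$ with $\ell(P_{ij})<z^*$ has no matching of size $k+1$, since otherwise every action would have value below $z^*$. By König's theorem it has a vertex cover of size at most $k$. This is an optimal terminal action, which completes (a).

For (c), take $a$ and $b$ maximal. Then $a+b\le k$ and $P_{a+1,b+1}$ is unblocked, so
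$$M-O(\eta)\le X_a+Y_b\le W_a\le M.$$
Now P5 gives $|a-a^*|\le h$. Also $Y_{k-a}-Y_b=O(\eta)$, so $k-a-b=O(\eta)$ by P1. ∎

A policy may also block arcs between inner nodes. The next lemma limits what this can achieve.

LEMMA 3. *Let $G$ be typical and let $I$ be any action.*

*(a) If $I$ contains $a$ source arcs and $b$ sink arcs, then $z(I)\le L+X_a+Y_b+O(\sqrt k)$.*

*(b) If the response uses source arc $i$ and sink arc $j$, then $i+j\le k+O(\eta)$. Moreover, $z(I)\le L+W_i+O(\eta)$ if $i\le k$, and $z(I)\le L+W_{k-j}+O(\eta)$ if $j\le k$.*

*Proof.* See Appendix B. ∎

THEOREM 1. *We have $(z^*-\log n-k)/\sqrt k\Rightarrow\mathcal M$ and $a^*/k\Rightarrow\alpha$. W.h.p., every optimal action contains $a^*+O(h)$ source arcs and $k-a^*+O(h)$ sink arcs.*

*Proof.* The limits follow from Lemma 2(a), (1) and the uniqueness of $\alpha$.

Let $G$ be typical, and let an optimal action $I$ contain $a$ source arcs and $b$ sink arcs. Lemmas 2(a) and 3(a) and P1 give $d:=k-a-b=O(\sqrt k\log k)$. Pair the $d+1$ cheapest unblocked source arcs with the $d+1$ cheapest unblocked sink arcs, in opposite orders. For $0\le r\le d$, pair number $r$ has ranks at most $a+r+1$ and $k-a-r+1$. Since $I$ has at most $d$ non-terminal arcs, it misses one of the corresponding disjoint paths. Hence $z^*\le L+W_{a+r}+O(\eta)$ for some $r\le d$, and P5 gives $|a+r-a^*|\le h$. ∎

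REMARK 1. The law of $\mathcal M$ is that of the largest eigenvalue of a $2\times2$ GUE matrix with standard normal diagonal entries (Baryshnikov 2001, Gravner et al. 2001). We do not use this fact.

## 4. Interdiction Policies

On a typical network, the policies of this section play only terminal actions. If a prescribed action is undefined, which does not happen on a typical network, the policy switches permanently to an arbitrary greedy rule.

### 4.1. An Asymptotically Optimal Policy

List the observed source arcs as $x_1,x_2,\dots$ and the observed sink arcs as $y_1,y_2,\dots$, in order of discovery. Let $J(a,b):=\{x_1,\dots,x_a,y_1,\dots,y_b\}$.

LEMMA 4. *Let $G$ be typical, suppose that all actions so far were terminal, and let $J(a,b)$ be defined, with $a,b\le k+1$.*

*(a) The cost of $x_a$ is within $2\eta$ of $X_a$, and its rank differs from $a$ by less than $\rho$. Every source arc outside $J(a,b)$ has cost at least $X_a-2\eta$ and rank greater than $a-\rho$. The same holds for sink arcs.*

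*(b) A terminal action containing $J(a,b)$ has value at least $L+X_a+Y_b-5\eta$.*

*(c) If also $a+b\ge k-7\Delta$, then this action has regret $O(\sqrt k\log k)$, and its response $P_{ij}$ satisfies $i=a+O(\Delta)$ and $i+j=k+O(\Delta)$.*

*Proof.* When $x_a$ was discovered, some source arc of rank at most $a$ was unobserved and hence unblocked. By Lemma 2(b), $x_a$ costs at most $X_a+2\eta$.

Conversely, one of $x_1,\dots,x_a$ has rank at least $a$. When it was discovered, every source arc outside $\{x_1,\dots,x_{a-1}\}$ was unblocked. Each such arc therefore costs at least $X_a-2\eta$. This proves (a), and (b) follows from P2.

In (c), the regret bound follows from (b) and P1. The rank bounds follow from $i>a-\rho$, $j>b-\rho$ and Lemma 3(b). ∎

The *exploration procedure* has three stages.

**E1.** For $t=0,\dots,\kappa$, play $J(t,t)$.

**E2.** For $a=\kappa+1,\dots,k$, play $J(a,k-a)$.

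**E3.** For $b=\kappa+1,\dots,k$, play $J(k-b,b)$, skipping $b$ if $y_{b+1}$ has already been observed.

On a typical network, each action of E1 blocks all observed terminal arcs, so both lists grow by one. Each action of E2 blocks all observed source arcs, and each action of E3 blocks all observed sink arcs. Thus the procedure is well defined, and it ends with at least $k+1$ arcs in each list. It takes at most $3k/2+2$ periods. By Lemmas 2(a) and 4(b), its regret is at most $\bar R+O(k\eta)$.

Let $H$ be the bipartite graph on the observed terminal arcs that has an edge $(i,j)$ for each observed path $P_{ij}$. A *cover* is a vertex cover of $H$ of size at most $k$. Playing a cover adds a new edge to $H$.

**Policy $\pi^*$.** Run the exploration procedure. Let $\hat a\in\{0,\dots,k\}$ maximize the total cost of $x_a$ and $y_{k-a}$, where $x_0$ and $y_0$ count as zero. As long as some cover contains a set $J(a,b)$ with $a+b\ge k-\Delta$ and $|a-\hat a|\le3h$, play such a cover. Then repeat forever the best action played so far.

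The policy uses neither $p$ nor $F$. Each action can be computed in polynomial time by bipartite matching.

THEOREM 2. *W.h.p., $\tau^{\pi^*}\le 3k/2+O(k^{3/4}\log^2k)$ and $R^{\pi^*}\le\bar R+O(k^{5/4}\log^3k)$.*

*Proof.* Let $G$ be typical. By Lemma 4(c), each cover played after exploration adds a new edge $(i,j)$ with $i=\hat a+O(h)$ and $i+j=k+O(\Delta)$. There are therefore $O(h\Delta)$ such periods, each with regret $O(\sqrt k\log k)$.

It remains to show that the final action is optimal. Lemma 4(a) gives $W_{\hat a}\ge M-8\eta$, so $|\hat a-a^*|\le h$ by P5. Let $I^*$ be an optimal terminal action, with $a,b$ as in Lemma 2(c). By Lemma 4(a), $I^*$ contains $J(a',b')$, where $a'=\max(a-\rho,0)$ and $b'=\max(b-\rho,0)$. These indices satisfy $a'+b'\ge k-\Delta$ and $|a'-\hat a|\le3h$.

When the search stops, the observed part of $I^*$ is therefore not a cover. So $I^*$ misses an observed path, which must cost at least $z^*$. The action that produced this path is optimal. ∎

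On atypical networks, $\pi^*$ may settle on a suboptimal action. This risk can be removed without changing the regret to first order. The next lemma supplies a certificate of optimality.

LEMMA 5. *Let $G$ be typical and suppose that all actions so far were terminal.*

*(a) Every cover disconnects node $1$ from node $n$ in the observed network.*

*(b) If there is no cover, then the best action played so far is optimal both for $G$ and for the observed network, with the same value in each.*

*Proof.* For (a), we show that every $1$–$n$ path $Q$ of the observed network is an observed path. Its first arc begins an observed path. Suppose that $Q$ agrees with an observed $P_{ij}$ up to an inner node $w$, and that its next arc lies on an observed $P_{i'j'}$. By P2, $i=i'$ or $j=j'$. Shortest paths are unique, so in the first case the two paths agree up to $w$, and in the second they agree from $w$ on. Either way, $Q$ agrees with an observed path for one more arc.

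For (b), let $\zeta$ be the value of the best action played. Its response has been observed, so it also has value $\zeta$ in the observed network. König's theorem and P2 give $k+1$ arc-disjoint observed paths, each of cost at most $\zeta$. Hence no action has a larger value in either network. ∎

PROPOSITION 1. *There is a policy that stabilizes on every network and that w.h.p. has time-stability $O(k\log^2k)$ and regret $k^2/4+O(k^{3/2}\log^3k)$.*

*Proof.* See Appendix B. ∎

### 4.2. Tie-Breaking in Greedy Policies

By Lemma 5(a), all covers tie at value $\infty$ in the observed network. We compare two ways to break this tie. Both policies play covers while any exist, and then repeat the best action played.

**Policy $\gamma^-$.** Play a cover of minimum size.

**Policy $\gamma^+$.** Run the exploration procedure, whose actions are covers. Thereafter, let $b$ be the largest integer such that some cover contains $y_1,\dots,y_b$, and let $H_b$ be $H$ with these vertices deleted. Play $y_1,\dots,y_b$ together with a minimum vertex cover of $H_b$ that has the fewest sink arcs.

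By Lemma 5, both policies act greedily on typical networks. To make them greedy on all networks, we keep the greedy stopping rule and switch to an arbitrary greedy rule if a prescribed action is not optimal for the observed network.

THEOREM 3. *W.h.p., $\tau^{\gamma^+}=O(k\log k)$ and $R^{\gamma^+}=O(k^2\log k)$, whereas $\tau^{\gamma^-}=\Omega(k^2/\log k)$ and $R^{\gamma^-}=\Omega(k^3/\log k)$.*

*Proof.* Let $G$ be typical, and consider $\gamma^+$ after exploration. Let $\nu$ be the minimum size of a vertex cover of $H_b$. Over time, $b$ never increases and $\nu$ never decreases, so $(b,\nu)$ takes at most $2k+1$ values. By the maximality of $b$, the arc $y_{b+1}$ is unblocked. Lemmas 2(b) and 4(a) then place the rank of the response's sink arc in $(b-\rho,\,b+2\rho]$. We claim that no sink arc is used twice while $(b,\nu)$ is unchanged.

We use the lattice property of minimum vertex covers (Dulmage and Mendelsohn 1958). Let $S\cup T$ be the chosen vertex cover of $H_b$, split into source and sink arcs, and let $S'\cup T'$ be any other minimum one. Both $(S\cup S')\cup(T\cap T')$ and $(S\cap S')\cup(T\cup T')$ are vertex covers. Their sizes sum to $2\nu$, so both are minimum. The choice of $T$ forces $T\subseteq T'$, and then $S'\subseteq S$.

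Let $P_{ij}$ be the response, and suppose that the next period has the same $(b,\nu)$. The vertex cover $S'\cup T'$ chosen then is also minimum for the old graph, and it covers $(i,j)$. Since $i\notin S\supseteq S'$, we get $T'\supseteq T\cup\{j\}$. This proves the claim. Each value of $(b,\nu)$ thus lasts at most $3\rho$ periods, and Lemma 5(b) gives $\tau^{\gamma^+}=O(k\rho)$. Every period has regret $O(k)$.

Now consider $\gamma^-$. The size of its action is the matching number of $H$, which grows in unit steps until it exceeds $k$. By Lemma 2(b), the response $P_{ij}$ to a terminal action of size at most $m$ has $i+j\le m+2\rho$. When the matching number first reaches $m$, there is therefore a matching of $m$ edges, all with $i+j\le m+2\rho$. The average of $i+j$ over any matching of size $m$ is at least $m+1$. So at least $m/2$ of these edges satisfy
$$m-2\rho<i+j\le m+2\rho.$$
Let $m$ range over the multiples of $4\rho$ in $[k/4,k/2]$. These intervals are disjoint, so $\Omega(k^2/\rho)$ edges are found by actions of size at most $k/2$. Each takes a separate period, in which the evader pays at most $L+k/2+o(k)$, while $z^*=L+k+o(k)$. ∎

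## 5. Lower Bounds on Time-Stability and Regret

### 5.1. The Semi-Oracle

THEOREM 4. *W.h.p., $\tau^{\rm so}=\max(a^*,k-a^*)+O(h)$. Hence $\tau^{\rm so}/k\Rightarrow\max(\alpha,1-\alpha)$, which has mean $1/2+1/\pi$. Moreover, w.h.p.,*
$$R_0-O(k^{3/2})\le R^{\rm so}\le R_0+\sum_{a\text{ between }k/2\text{ and }a^*}(M-W_a)+o(k^{3/2}).\tag{2}$$

*Proof.* Let $G$ be typical. Before period $t$, at most $t$ source arcs and $t$ sink arcs have been observed. Theorem 1 then gives the lower bound on $\tau^{\rm so}$. Lemma 3(a), applied for $t\le\kappa$, gives the lower bound on $R^{\rm so}$.

For the upper bounds, let $I^*$ be an optimal terminal action, with $a,b$ as in Lemma 2(c). By symmetry assume $a\ge b$, so that $b\le k/2$ and $a\ge k/2-O(\eta)$. Run E1, and run E2 only until at least $a$ source arcs have been observed. This takes $a+O(\eta)$ periods. By Lemma 4(a), only $O(\eta)$ arcs of $I^*$ remain unobserved.

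From then on, block the observed part of $I^*$, as in Algorithm 1 of Borrero et al. (2016). A response cheaper than $z^*$ must reveal a new arc of $I^*$, and the value of the action never decreases. So this stabilizes in $O(\eta)$ periods, each with regret $O(k)$. Lemma 4(b) now gives the upper bound in (2) with $a$ in place of $a^*$. Replacing $a$ by $a^*$ changes the sum by $O(h\sqrt k\log k)$.

Finally, $\alpha$ has the law of $\sin^2\varphi$ for $\varphi$ uniform on $[0,\pi/2]$. The stated mean is $\mathbb E(1+|\cos2\varphi|)/2$. ∎

### 5.2. Reliable Policies

The lower bound rests on three facts. Expensive terminal arcs cannot be seen in the first $k/2$ periods. A reliable policy must nevertheless see almost all of them up to rank $k$. By Lemma 3(b), it sees at most one per period.

Treat absent arcs as having infinite cost. Fix a policy and $t\le\infty$. Let $\mathcal G_t$ be the $\sigma$-field generated by the policy's random seed, the costs of all non-source arcs, and the source arcs observed before period $t$ with their costs.

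LEMMA 6. *The history before period $t$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the costs of the unobserved source arcs are independent, and each is at most $3k$ with probability at most $4k/n$.*

*Proof.* Fix the seed, the non-source costs, and a set $O$ of source arcs with their costs. Run the policy on the network in which all other source arcs are deleted. The true run observes exactly the source arcs $O$ before period $t$ if and only if two conditions hold: the auxiliary run observes all of $O$ by then, and no deleted arc offers a cheaper path in any of these periods. In that case the two runs coincide.

Deleted arcs are never blocked, and a path uses only one source arc. The second condition is therefore a separate lower bound on the cost of each deleted arc. Conditioning on it preserves independence and makes each cost stochastically larger. Unconditionally, a cost is at most $3k$ with probability $(3+o(1))k/n$. ∎

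The same statement holds with sink arcs in place of source arcs.

LEMMA 7. *For any policy, w.h.p. the following hold for all $t\le\kappa$.*

*(a) Both terminal arcs of $P_t$ have rank at most $k/2+h$.*

*(b) $\ell(P_t)\le L+X_t+Y_t+O(k^{1/3})$.*

*Proof.* For an inner node $u$, let $f_t(u)$ be its distance to $n$ after $I_t$ and node $1$ are deleted. Let $U_t$ consist of the $\lceil n/k^3\rceil$ inner nodes with the largest values of $f_t$, the $\lceil n/k^3\rceil$ with the smallest values, and the inner nodes visited before period $t$, up to the first $10k(L+k)$ of them. This set is $\mathcal G_t$-measurable and has size $O(n/k^3)$.

By Lemma 6, with probability $1-O(1/k)$ there is no $t\le\kappa$ at which an unobserved source arc of cost at most $3k$ enters $U_t$. Assume this, the symmetric statement for sink arcs, and that $G$ is typical. Then $X_K\le3k$, and by P4 the set $U_t$ contains all visited inner nodes.

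(a) Apply P6 from the nodes with the largest values of $f_t$ to those with the smallest. This gives $f_t(u')\le f_t(u)+k^{2/3}$ for all inner nodes $u,u'\notin U_t$. Suppose that $P_t$ starts with a new source arc $(1,u)$. Its rank is at most $K$, so $u\notin U_t$. There is also an unobserved source arc $(1,u')$ of rank at most $t+1$, and $u'\notin U_t$. Since $P_t$ is shortest, $(1,u)$ costs at most $X_{t+1}+k^{2/3}$. By P1 its rank is at most $k/2+h$. Sink arcs are treated symmetrically.

(b) Let $m=\lceil(k+1)^{1/3}\rceil$, and take $m$ unobserved source arcs of rank at most $t+m$. Their heads have not been visited, so the tree arcs leaving those heads are also unobserved. Extend each source arc through the $m$ cheapest arcs at every node on the next two levels. This gives $m^3$ root-to-leaf paths of cost at most $X_t+O(m)$ that share only unobserved arcs. Do the same in the in-tree, and join the leaves one-to-one by links. Each arc of $I_t$ lies on at most one of the resulting $m^3>k$ paths, so one of them is unblocked. ∎

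LEMMA 8. *A reliable policy eventually observes all but $o_P(k)$ of the terminal arcs of rank at most $k$.*

*Proof.* By symmetry it suffices to treat source arcs. Let $\zeta=\sup_t\ell(P_t)$ and $\theta=\min(\zeta-L+\eta,\,3k)$. Both are $\mathcal G_\infty$-measurable. Let $S$ be the number of source arcs of cost at most $\theta$, and let $S'$ count those that are never observed.

If $G$ is typical and the policy stabilizes, then $\zeta=z^*\ge L+X_{k+1}-\eta$, as one sees by blocking the first $k$ source arcs. In that case $S>k$. Also $\zeta\le z^*$ always, so Theorem 1 and (1) bound $S$ from above. Thus
$$\mathbb P(S\le k)\to0\qquad\text{and}\qquad S\le k+O_P(\sqrt k).\tag{3}$$

By Lemma 6, given $\mathcal G_\infty$, the variable $S-S'$ is constant and $S'$ is a sum of independent Bernoulli variables with parameters at most $1/2$. Let $\sigma^2$ be its conditional variance, so that $\mathbb E[S'\mid\mathcal G_\infty]\le2\sigma^2$.

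Fix $\delta>0$ and let $D$ be the event $\sigma^2\ge\delta k$. On $D$, put $\xi=(k-\mathbb E[S\mid\mathcal G_\infty])/\sigma$. The Berry–Esseen theorem gives, uniformly on $D$ and in $C\ge0$,
$$\mathbb P\bigl(S\le k+C\sqrt k\mid\mathcal G_\infty\bigr)=\Phi\bigl(\xi+C\sqrt k/\sigma\bigr)+o(1),$$
where $\Phi$ is the standard normal distribution function.

Taking $C=0$ and using (3), we get $\mathbb P(D,\ \xi>-r)\to0$ for every fixed $r$. Since $\sqrt k/\sigma\le\delta^{-1/2}$ on $D$, it follows that $\mathbb P(D,\ S\le k+C\sqrt k)\to0$ for every fixed $C$. The second part of (3) then gives $\mathbb P(D)\to0$. Hence $\sigma^2=o_P(k)$, and $S'=o_P(k)$ by Markov's inequality. When $S>k$, every unobserved source arc of rank at most $k$ is counted by $S'$. ∎

THEOREM 5. *Every reliable policy $\pi$ satisfies*
$$\tau^\pi\ge\tfrac32k-o_P(k)\qquad\text{and}\qquad R^\pi\ge\bar R-o_P(k^{3/2}).$$

*Proof.* Assume that $G$ is typical and that the conclusions of Lemma 7 hold. Call a terminal arc *late* if its rank lies in $(k/2+h,\,k]$. By Lemma 8, the policy observes $k-o_P(k)$ late arcs. By Lemma 3(b), they are discovered in distinct periods, and by Lemma 7(a) these periods come after $\kappa$. None comes after $\tau^\pi$, because from then on the evader always uses the unique path of cost $z^*$. This proves the first bound.

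By Lemma 7(b), the periods $0,\dots,\kappa$ have total regret at least $R_0-O(k^{4/3})$. By Lemma 3(b), discovering a late source arc $i$ incurs regret at least $M-W_i-O(\eta)$, and discovering a late sink arc $j$ incurs at least $M-W_{k-j}-O(\eta)$. These indices $i$ and $k-j$ include all but $o_P(k)$ of $0,\dots,k$. The omitted terms total $o_P(k^{3/2})$, since $\max_a(M-W_a)=O_P(\sqrt k)$ by (1). ∎

COROLLARY 1. *The policy $\pi^*$ attains both bounds of Theorem 5. Its regret satisfies*
$$\frac{R^{\pi^*}-k^2/4}{k^{3/2}}\Rightarrow\frac32\mathcal M-\int_0^{1/2}(B_1+B_2)\,ds-\int_0^1(B_1+B_2)\,ds,$$
*and the limit has mean $3/\sqrt\pi$. Moreover, $R^{\pi^*}-R^{\rm so}=\Theta_P(k^{3/2})$.*

*Proof.* Theorems 2 and 5 give $\tau^{\pi^*}=3k/2+o_P(k)$ and $R^{\pi^*}=\bar R+o_P(k^{3/2})$. The limit follows from (1) and $\sum_{t\le\kappa}(k-2t)=k^2/4+O(k)$.

The lower bound in (2) gives $\bar R-R^{\rm so}\le O_P(k^{3/2})$. By the upper bound, $(\bar R-R^{\rm so})/k^{3/2}$ is w.h.p. at least a quantity that converges in distribution to the integral of $\mathcal M-B_1(s)-B_2(1-s)$ over those $s\in[0,1]$ not between $1/2$ and $\alpha$. This integral is almost surely positive. ∎

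## 6. Concluding Remarks

On the random networks considered here, the cost of learning depends on the budget and not on the size of the network. The constant $3/2$ has a simple reading. It takes $k/2$ periods to find enough terminal arcs to use the whole budget, and $k$ more to compare the ways of dividing it between source and sink. The first phase causes almost all the regret, and the semi-oracle cannot avoid it either.

Several questions remain open. For policies required to stabilize on *every* network, our bounds place the optimal time-stability between $(3/2-o(1))k$ and $O(k\log k)$. We have not tried to optimize the exponent in A2, and we have not treated initial information. Finally, the cost distributions in the experiments of Borrero et al. (2016) have density zero at the origin, so they fall outside A1. We expect different constants for such distributions.

## Appendix A: Basic properties of random networks

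This appendix proves Lemma 1.

**Coupling.** For $x=o(n)$, a scaled cost is at most $x$ with probability $x/n+O(x^2/n^2)$. Couple the costs by quantiles with independent exponential *weights* of mean $n$, one for each ordered pair. If the cost or the weight of an arc is $x\le n^{1/3}$, then the two differ by $O(x^2/n)$. Hence a path whose cost or weight is at most $n^{1/3}$ has cost and weight within $O(n^{-1/3})$ of each other.

A given path with $q$ arcs has weight at most $r\ge0$ with probability at most $(r/n)^q/q!$. For fixed nodes $u\ne v$, therefore,
$$\mathbb E\,\#\{u\text{–}v\text{ paths with }q\text{ arcs and weight}\le r\}\le\frac{r^q}{n\,q!}.\tag{4}$$
The sum over $q$ is at most $e^r/n$.

**P1 and (1).** Until a node repeats, each selection within one tree examines new arcs. The gaps between the $K$ smallest weights are independent exponentials with means $1+O(k/n)$. Thus $Z_r=e_1+\dots+e_r+o(1)$ for independent unit exponentials $e_r$, uniformly as long as their sum is $O(k)$. The Chernoff bound with parameter $1/6$ gives
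$$\mathbb P\bigl(|e_1+\dots+e_q-q|>q/10+\eta-1\bigr)\le2e^{-(\eta-1)/6}=O(k^{-5}).$$
There are $O(k^2)$ selections with $O(k^2)$ increments each, so the increment bounds hold w.h.p.

The nodes chosen in a selection are uniformly distributed, so a tree repeats a node with probability $O(k^6/n)$. A node common to both trees would give a $1$–$n$ path with at most six arcs and weight $O(k)$. By (4), this also has probability $O(k^6/n)$. The sequences $X$ and $Y$ are independent, so Donsker's theorem gives (1) and the last assertion of P1.

**P2 and P3.** Consider a subnetwork induced by $n'\ge n-\sqrt n$ nodes, with fixed disjoint sets $U,V$ of at most $K^3$ nodes each. We claim that w.h.p. all distances from nodes of $U$ to nodes of $V$ are within $\eta$ of $L$, and that any two of these shortest paths with four distinct ends are node-disjoint.

The claim gives P2 when applied to the inner nodes, conditionally on the terminal arcs. It gives P3 when applied after deleting the non-leaf nodes of the trees, because the trees are determined by arcs incident with those nodes.

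Write $d$ for distance in weights. By (4), $\mathbb P(d(u,v)\le L-\eta+1)=O(k^{-30})$. For the upper tail we follow Janson (1999). In Dijkstra's algorithm from $u$, the successive distance increments are independent exponentials with means $\mu_i=n/(i(n'-i))$. The position of $v$ in the order is uniform and independent of them.

With probability $1-O(k^{-7})$, this position is at most $m=\lfloor(1-k^{-7})n'\rfloor$. We have
$$\sum_{i\le m}\mu_i\le L+7\log k+2,\qquad \mu_i\le3/2,\qquad \sum_i\mu_i^2=O(1).$$
The sum $T$ of the first $m$ increments therefore satisfies
$$\mathbb Ee^{T/3}=\prod_{i\le m}(1-\mu_i/3)^{-1}=O(e^{L/3}k^{7/3}).$$
By Markov's inequality, $\mathbb P(d(u,v)>L+\eta-1)=O(k^{-7})$. A union bound over the $K^6$ pairs proves the first half of the claim.

Since $1/\mu_i\le i$, the number of nodes within distance $r$ from a given node is stochastically dominated by a rate-one Yule process at time $r$. The latter is geometric with mean $e^r$, so it exceeds $3Le^r$ with probability $O(n^{-3})$. Put $D=\lceil L+\eta+1\rceil=O(L)$. W.h.p., every in-ball and out-ball of integer radius $r\le D+1$ has at most $3Le^r$ nodes.

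On this event, for each node $w$ the number of pairs $(u,v)$ with $d(u,w)+d(w,v)\le D$ is at most
$$\sum_{r=0}^D9L^2e^re^{D-r+1}=O(L^3nk^{30}).$$
So there are $O(L^6n^3k^{60})$ quadruples $(u,v,u',v')$ in which both pairs satisfy this inequality for a common $w$. The event is invariant under relabeling the nodes. Hence the probability that it holds and a fixed quadruple of distinct nodes is of this kind is $O(L^6k^{60}/n)$. A union bound over $K^{12}$ quadruples gives $O(L^6k^{72}/n)=o(1)$, which completes the claim.

**P4.** Let $r=L+1.2k+1$. By (4), w.h.p. no $1$–$n$ path of weight at most $r$ has fewer than $5$ or more than $10(L+k)$ arcs.

By memorylessness, the expected number of paths of weight at most $r$ in which one of the first two or last two arcs has weight above $1.5k$ is at most $4e^{r-1.5k}/n=o(1)$. Since $Z_K\ge1.8k-\eta$ under P1, these four arcs are w.h.p. tree arcs.

Finally, consider paths whose four end arcs have weight at most $1.5k$ each and whose remainder has weight at most $L-\eta+1$. Their expected number is at most $(1.5k)^4e^{1-\eta}=o(1)$.

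**P5.** Let $g=\lfloor h/2\rfloor$. If P5 fails at $a$, then some block $[sg,(s+1)g]$, with $s$ an integer, lies between $a$ and $a^*$. The maxima of $W$ over $[0,sg]$ and over $[(s+1)g,k]$ then differ by at most $\Delta$.

W.h.p., up to a uniform $o(1)$ error, $W$ is a random walk whose independent increments are differences of two unit exponentials. The difference of the two maxima is the sum of the $g$ increments in the block, plus a function of the other increments. By the Berry–Esseen theorem, it has absolute value at most $\Delta+1$ with probability $O(\Delta/\sqrt g)$. Summing over blocks gives $O(k\Delta g^{-3/2})=o(1)$.

**P6.** Call an arc *light* if its cost is at most $\sqrt k$. Each ordered pair is a light arc with probability at least $\sqrt k/(2n)$. Let $n'=n-2$ and $n/k^3\le s\le n'/2$. The probability that some set of $s$ inner nodes has light arcs to fewer than $s/2$ other inner nodes is at most
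$$\binom{n'}{s}\binom{n'}{\lfloor s/2\rfloor}\Bigl(1-\frac{\sqrt k}{2n}\Bigr)^{sn'/4}\le\exp\bigl(O(s\log k)-s\sqrt k/10\bigr).$$
The sum over $s$ tends to zero, and the same holds with the arcs reversed.

Since $k\le s/4$, every such set still grows by a factor of $5/4$ in one step after any $k$ arcs are deleted. So more than half of the inner nodes can be reached from $U$ along $O(\log k)$ unblocked light arcs, and more than half can reach $V$ in the same way. This gives a path of cost $O(\sqrt k\log k)\le k^{2/3}$. ∎

## Appendix B: Additional proofs

**Proof of Lemma 3.** (a) Let $m=\lceil\sqrt{k+1}\,\rceil$, and take $m$ unblocked source arcs of rank at most $a+m$. Extend each by the $m$ cheapest tree arcs at its head, and each of those by the cheapest tree arc after it. This gives $m^2$ root-to-leaf paths of cost at most $X_a+O(m)$. Do the same in the in-tree, and join the leaves one-to-one by links. The resulting $m^2>k$ paths share only unblocked terminal arcs, so $I$ misses one of them.

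(b) Let $P$ be the response. We construct many paths that are cheaper than $P$ and share only arcs of $P$. Each must contain its own arc of $I$.

Let $(1,u)$ and $(u,u')$ be the first two arcs of $P$. Let $c$ and $c'$ be the costs of its second and second-last arcs. By P4,
$$\ell(P)\ge X_i+c+(L-\eta)+c'+Y_j.\tag{5}$$

The *stem* of a terminal arc of rank at most $K$ is the tree path that extends it to a leaf by twice taking the cheapest tree arc. It costs at most $3\eta$ more than the arc itself.

An *exit* is a tree path from $u$ to a leaf of one of two kinds. It either starts with $(u,u')$, or starts with another arc and continues with the cheapest one. Exits end at distinct leaves and share no arc except $(u,u')$. Let $q<K$. Using only the second kind, P1 shows that the $q$-th cheapest exit costs at most $1.1q+3\eta$. Using $\lceil q/2\rceil$ exits of each kind, it costs at most $c+0.55q+3\eta$. Averaging these bounds gives $c/2+0.825q+3\eta$. Define *entries* symmetrically in the in-tree. The $q$-th cheapest entry costs at most $c'+0.55q+3\eta$.

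*First family.* Put $d=\lceil10\eta\rceil$ and $\theta=\ell(P)-L-X_i$. Let $\bar\jmath$ be the number of sink arcs of rank at most $K$ and cost at most $\theta$. Consider each $q\ge1$ for which $j'=\bar\jmath-d-\lceil5c/9\rceil-q$ is positive and different from $j$. Form the path consisting of $(1,u)$, the $q$-th exit, a link and the stem of $j'$. By P1, $Y_{j'}\le\theta-8\eta-c/2-0.9q$. The path therefore costs at most
$$X_i+(c/2+0.825q+3\eta)+(L+\eta)+(Y_{j'}+3\eta)<\ell(P).$$
There are at least $\bar\jmath-5c/9-O(\eta)$ such paths.

*Second family.* Let $\bar\imath$ be the number of source arcs of cost at most $X_i+c$. By (5), $X_i+c\le1.2k+\eta<X_K$. So $\bar\imath<K$, and P1 gives $\bar\imath\ge i+c/1.1-O(\eta)$. Consider each $q\ge1$ for which $i'=\bar\imath-d-q$ is positive and different from $i$. Form the path consisting of the stem of $i'$, a link, the $q$-th entry and sink arc $j$. By P1, $X_{i'}\le X_i+c-8\eta-0.9q$. By (5), the path costs at most
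$$(X_{i'}+3\eta)+(L+\eta)+(c'+0.55q+3\eta)+Y_j<\ell(P).$$
There are at least $i+c/1.1-O(\eta)$ such paths.

Across both families, all links have distinct ends. By P3, the paths are arc-disjoint except on $P$, which avoids $I$. Their number is therefore at most $k$. Since $1/1.1>5/9$, we obtain $i+\bar\jmath\le k+O(\eta)$.

In particular, $\bar\jmath<K$ and $\theta<Y_{\bar\jmath+1}$. By (5), $Y_j\le\theta+\eta$, so $j\le\bar\jmath+\rho$ and $i+j\le k+O(\eta)$. If $i\le k$, then $\theta\le Y_{k-i}+O(\eta)$, that is, $\ell(P)\le L+W_i+O(\eta)$. The remaining bound is symmetric. ∎

**Proof of Proposition 1.** Put $k_1=k-6\Delta$ and $k_2=k-2\Delta$. The policy has three phases.

1. Run the exploration procedure.
2. For all $a,b\ge1$ with $k_1\le a+b\le k_2$, play $J(a+\Delta,b+\Delta)\setminus\{x_a,y_b\}$.
3. Continue greedily, breaking ties in favor of covers and then in favor of the best action played so far.

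The first two phases are finite, so the policy stabilizes on every network.

Let $G$ be typical. In phase 2, the response's source arc has rank less than $a+2\rho$, by Lemmas 2(b) and 4(a). Every unblocked source arc other than $x_a$ has rank greater than $a+\Delta-\rho$. So the response uses $x_a$, and likewise $y_b$. This phase takes $O(k\Delta)$ periods, each with regret $O(\sqrt k\log k)$.

Now take any cover in phase 3, and let $x_a$ and $y_b$ be the first listed arcs that it omits. We claim that $a+b\ge k_1$. Suppose otherwise. The cover must contain the neighbors of $x_a$ and $y_b$ found in phase 2. These are the $8\Delta+2$ arcs
$$y_{k_1-a},\dots,y_{k_2-a}\qquad\text{and}\qquad x_{k_1-b},\dots,x_{k_2-b}.$$
It must also meet the edges

- $(x_r,y_{k_2-r})$ for $1\le r<a$,
- $(x_r,y_{k_1-r})$ for $a<r<k_1-b$,
- $(x_{k_2-r},y_r)$ for $1\le r<b$.

These $k_1-3$ edges are pairwise disjoint and avoid the forced arcs. The cover would have at least $k+2\Delta-1>k$ elements, a contradiction.

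Every cover in phase 3 thus contains $J(a-1,b-1)$ with $a+b-2\ge k-7\Delta$. By Lemma 4(c), it has regret $O(\sqrt k\log k)$ and adds a new edge with $i+j=k+O(\Delta)$. There are $O(k\Delta)$ such edges. Once no cover remains, Lemma 5(b) shows that the policy stabilizes.

The total regret is at most $\bar R+O(k^{3/2}\log^3k)$. By P1, both $\bar R$ and $R_0$ equal $k^2/4+O(k^{3/2}\log k)$, and (2) supplies the matching lower bound. ∎
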